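# A Five-Node Lower Bound for Scheduling Flows under Endpoint Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling of flows between capacitated nodes, with the goal of minimizing the maximum response time. Pa, Rajaraman, and Stalfa proved that, without resource augmentation, every deterministic algorithm has competitive ratio $\Omega(n)$ on $n$ nodes. Their bound holds with unit demands and capacities, even if the algorithm may split jobs and the optimum may not. We give a short, self-contained proof of a stronger statement: in the same setting, the ratio is unbounded already on bipartite instances with five nodes and optimum 2.

The same instances give a lower bound of $\Omega(1/\varepsilon)$ for deterministic algorithms whose capacities are increased by a factor of $1+\varepsilon$. For splittable jobs and small $\varepsilon>0$, this matches the known upper bound up to a constant factor. Both lower bounds extend to randomized algorithms against an oblivious adversary.

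## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), jobs arrive over time, and each asks for some demand to be routed between two nodes. In every round a scheduler decides what to route, and no node may handle more than its capacity. The standard example is a crossbar switch, whose nodes are its input and output ports. The *response time* of a job is the number of rounds it spends in the system. We ask how small an online scheduler can keep the largest response time, compared with an offline one.

### 1.1 Overview of Results & Techniques.

All our instances have unit demands and capacities. The online algorithm may *split* a job over several rounds, while the offline schedule never does.

**Lower bound for maximum response time.** Pa, Rajaraman, and Stalfa [4, Theorem 1] showed that in this setting every deterministic algorithm without resource augmentation has competitive ratio $\Omega(n)$, where $n$ is the number of nodes. They noted that this holds even for bipartite instances. Our main contribution is a simpler proof, which also gives more.

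**Theorem 1.** *Let $n\ge5$ and let $D$ be an odd positive integer. Let Alg be a deterministic online ECFS algorithm that may split jobs and has no resource augmentation. There is a bipartite instance on $n$ nodes, with unit demands and capacities, on which Alg has maximum response time greater than $D$, while some nonsplitting schedule has maximum response time 2.*

Taking $D=2n+1$ gives a ratio greater than $n$, which is the theorem of [4]. Since $D$ need not depend on $n$, no function of $n$ bounds the ratio.

**Augmentation and randomization.** Pa et al. also ask for lower bounds under resource augmentation. Repeating our count with larger capacities gives one.

**Theorem 2.** *For $0<\varepsilon<1/8$, every deterministic online ECFS algorithm with resource augmentation $1+\varepsilon$, splitting or not, has competitive ratio at least $\frac1{16\varepsilon}-\frac12$ for maximum response time. This holds on five-node bipartite instances with unit demands and capacities.*

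For splittable jobs and augmentation $1+\varepsilon$, the Proportional Allocation algorithm has maximum response time at most $\lceil \mathrm{Opt}/\varepsilon\rceil$ [4, Theorem 2 and its proof]. The best ratio for splittable jobs is therefore $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. Table 1 summarizes the bounds. Theorem 3 in Section 4 extends our lower bounds to randomized algorithms.

| Resources | Competitive ratio | Nodes | Source |
|---|---|---|---|
| $1$ | $\Omega(n)$ | $n$ | [4] |
| $1$ | unbounded | $5$ | Theorem 1 |
| $1+\varepsilon$ | at most $1/\varepsilon+1/\mathrm{Opt}$ | any number | [4] |
| $1+\varepsilon$, $\varepsilon<1/8$ | at least $1/(16\varepsilon)-1/2$ | $5$ | Theorem 2 |

*Table 1: The best deterministic ratio for maximum response time with splittable jobs.*

**Techniques.** If no pending job joins two given nodes, then the total pending work is at least the sum of their loads. Starting from total pending work $S$, our adversary finds an input with load at least $S/2$. With the help of one extra job, it then finds an output with load at least $(S+1)/2$. It keeps both nodes busy, but stops releasing jobs between them. An algorithm with bounded response time must finish the old jobs between the two, and at that point its pending work is at least $S+1/2$. The offline schedule has nothing pending by then, so the adversary can repeat.

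### 1.2 Related work.

The closest work is the proof in [4], which adapts a lower bound of Irani and Leung [2] for scheduling with conflicts. It uses a path of $4K+5$ nodes and two nested input sequences. One raises the load of a node through an expanding pattern of arrivals, and the other spreads that load along the path. The online algorithm is analyzed by nested inductions, and the two lemmas about the offline schedule are derived from [2].

We keep two ideas from [2, 4]. The first is to work in phases, each of which adds a constant to the online load and leaves the offline schedule empty. The second is to release a fixed matching for long enough that all older jobs must be finished. What is new is the five-node phase and the measurement of progress by total load. These remove the expanding pattern and the spreading induction, and they reduce the offline schedule to a one-sentence rule. Our proofs use no outside results.

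Our graph is a four-cycle with a pendant edge. The theorem of [4] places no restriction on the graph, and we do not reprove the further fact that a path suffices for $\Omega(n)$.

For *average* response time, an unbounded ratio without augmentation was shown by Dinitz and Moseley [1] and by Jahanjou, Rajaraman, and Stalfa [3]. The device of offering two nodes and then feeding the more loaded one appears in that line of work. The latter paper also gives a lower bound of $3/2$ for maximum response time with unsplittable jobs.

## 2 Model

We need only the unit case of the model of [4]. A job is a pair of nodes $uv$ together with a release round, and it has demand 1. In each round a schedule executes fractions of released jobs, and the fractions executed at any one node sum to at most 1. With *resource augmentation* $\gamma$, this limit is $\gamma$. A *nonsplitting* schedule executes only whole jobs. An instance is *bipartite* if its nodes divide into *inputs* and *outputs* so that each job joins an input to an output.

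A job released in round $r$ and finished in round $t$ has response time $t-r+1$. An online algorithm learns of a job at the start of its release round. Its competitive ratio is the supremum, over instances, of its maximum response time divided by the offline optimum $\mathrm{Opt}$. The optimum has no augmentation.

A job is *pending* if it is released but not finished. The *total load* is the unexecuted demand of all pending jobs. The *load of a node* is the unexecuted demand of the pending jobs that contain it. Loads are measured between rounds and always refer to the online algorithm. Two facts follow directly from the definitions.

* **(F1)** Without augmentation, if a node receives $T$ jobs during $T$ consecutive rounds, then its load after these rounds is at least its load before them.
* **(F2)** If the maximum response time is at most $D$, then every job pending after round $t$ was released after round $t-D+1$.

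## 3 Lower Bound without Resource Augmentation

In this section we prove Theorem 1. We use two inputs $a_1,a_2$ and three outputs $b_1,b_2,c$. Any other nodes receive no jobs. The instance consists of $4D$ consecutive *phases*, each generated by Input Sequence 1. Since Alg is deterministic, this defines one fixed instance.

> **Input Sequence 1: One phase, with rounds numbered $1,\dots,2D$**
>
> 1. Let $a$ be the more loaded of $a_1,a_2$, and let $a'$ be the other.
> 2. In rounds $1,\dots,D$, release $ab_1$ and $ab_2$ if the round is odd, and $a'b_1$ and $a'b_2$ if it is even. In round 1, also release $a'c$.
> 3. After round $D$, let $b$ be the more loaded of $b_1,b_2$, and let $b'$ be the other.
> 4. In each of rounds $D+1,\dots,2D$, release $a'b$ and $ab'$, but omit $ab'$ in round $2D$.
>
> Ties are broken arbitrarily.

**Lemma 3.1.** *Alg has maximum response time greater than $D$.*

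*Proof.* Suppose not. We show that a phase that starts with total load $S$ ends with total load at least $S+1/2$.

Every job contains exactly one input, so $a$ starts with load at least $S/2$. As $D$ is odd, $a$ receives $D+1$ jobs in step 2, and it receives $D-1$ more in step 4. By (F1), $a$ ends the phase with load at least $S/2$.

Step 2 releases $2D+1$ jobs, and in those $D$ rounds the two inputs execute at most $2D$ units. The total load after round $D$ is therefore at least $S+1$. By (F2), no job containing $c$ is still pending, so all of this load lies on $b_1$ and $b_2$. Hence $b$ has load at least $(S+1)/2$. It receives $D$ jobs in step 4, so by (F1) it ends the phase with load at least $(S+1)/2$.

By (F2), every job pending at the end of the phase comes from step 4 of that phase. None of these jobs contains both $a$ and $b$. The total load is thus at least
$$\frac S2+\frac{S+1}2=S+\frac12 .$$

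After $4D$ phases, the total load is at least $2D$. But only the $2D-1$ jobs from the last step 4 can be pending, a contradiction. ∎

**Lemma 3.2.** *For any number of phases and any choices of $a$ and $b$ in them, there is a nonsplitting schedule with maximum response time 2.*

*Proof.* In each phase, execute every job containing $b'$ one round after its release, and every other job in its release round. This gives the following schedule.

| Round $t$ | Released | Executed |
|---|---|---|
| $t=1$ | $ab,\ ab',\ a'c$ | $ab,\ a'c$ |
| $1<t\le D$, $t$ even | $a'b,\ a'b'$ | $a'b,\ ab'$ |
| $1<t\le D$, $t$ odd | $ab,\ ab'$ | $ab,\ a'b'$ |
| $D<t<2D$ | $a'b,\ ab'$ | $a'b,\ ab'$ |
| $t=2D$ | $a'b$ | $a'b,\ ab'$ |

The job carried into round $D+1$ is $ab'$ because $D$ is odd. In each round the two executed jobs share no node, so the capacities are respected. No job containing $b'$ is released in round $2D$, so nothing is carried into the next phase. ∎

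Lemmas 3.1 and 3.2 together prove Theorem 1.

*Remark.* The proof of Lemma 3.1 is unaffected by jobs appended after the last phase. To make all $n$ nodes take part, append a job $a_1v$ for each unused node $v$, one per round. To make the optimum any prescribed integer $C\ge2$, append $C$ copies of $a_1b_1$ in one further round.

## 4 Lower Bounds with Augmentation and Randomization

We now apply the same phases to stronger algorithms. Throughout this section, Alg has augmentation $1+\varepsilon$ with $\varepsilon\ge0$, and $D$ is an odd positive integer with $8\varepsilon D<1$. We write
$$\delta=\tfrac12-4\varepsilon D>0 .$$

### 4.1 Deterministic Algorithms.

**Lemma 4.1.** *If Alg is deterministic, then it has maximum response time greater than $D$ on $\lceil 2D/\delta\rceil$ phases of Input Sequence 1.*

*Proof.* Suppose not, and follow the proof of Lemma 3.1. A node that receives $T$ jobs in $T$ rounds now loses at most $\varepsilon T$ load. So $a$ ends the phase with load at least $S/2-2\varepsilon D$.

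The total load after round $D$ is at least
$$S+(2D+1)-2D(1+\varepsilon)=S+1-2\varepsilon D. \tag{4.1}$$
Node $b$ has at least half of this and loses at most $\varepsilon D$ in step 4. It therefore ends the phase with load at least $(S+1)/2-2\varepsilon D$.

As before, no job pending at the end of the phase contains both $a$ and $b$, so the total load is at least $S+\delta$. After $\lceil 2D/\delta\rceil$ phases it is at least $2D$, although at most $2D-1$ jobs are pending. ∎

*Proof of Theorem 2.* Let $D$ be the largest odd integer less than $1/(8\varepsilon)$. Then $D\ge1$ and $D\ge 1/(8\varepsilon)-2$. By Lemmas 4.1 and 3.2, the ratio is at least $(D+1)/2\ge 1/(16\varepsilon)-1/2$. ∎

### 4.2 Randomized Algorithms.

Steps 1 and 3 need only a node whose load is at least the average of two. A coin toss achieves this in expectation.

**Theorem 3.** *Let $\varepsilon\ge0$ and $\eta>0$, and let $D$ be an odd positive integer with $8\varepsilon D<1$. Let Alg be a randomized online ECFS algorithm with augmentation $1+\varepsilon$ that may split jobs. There is a fixed five-node bipartite instance, with unit demands and capacities, on which Alg has maximum response time greater than $D$ with probability at least $1-\eta$, while some nonsplitting schedule has maximum response time 2.*

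*Proof.* Run $N=\lceil 6D/(\delta\eta)\rceil$ phases, choosing $a$ and $b$ in each by independent fair coins. Lemma 3.2 applies to every outcome. Fix the random bits of Alg.

Let $E_p$ be the event that, during the first $p$ phases, no job is still pending at the end of its $D$th round in the system. Let $Z_p$ be the total load after phase $p$ if $E_p$ holds, and let $Z_p=6D$ otherwise. Then $Z_0=0$. On $E_p$, only jobs from the latest step 4 can be pending, so $Z_p\le 2D-1$.

Condition on a history of $p$ phases for which $E_p$ holds, and put $S=Z_p$. In phase $p+1$, define two quantities:

* $X$ is the load of $a$ at the start of the phase.
* $Y$ is the load of $b$ plus half the load of $c$, both after round $D$.

We have $\mathbb E[X]=S/2$. The coin for $b$ does not affect rounds $1,\dots,D$, so $\mathbb E[Y]$ is half the expected total load after round $D$. The bound (4.1) uses only the capacities, and it gives $\mathbb E[Y]\ge (S+1)/2-\varepsilon D$.

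We claim that
$$Z_{p+1}\ge X+Y-3\varepsilon D .$$
If $E_{p+1}$ holds, then $c$ has no load after round $D$. The nodes $a$ and $b$ end the phase with loads at least $X-2\varepsilon D$ and $Y-\varepsilon D$, and they share no pending job, so the claim holds. If $E_{p+1}$ fails, the claim holds because $X\le S<2D$ and $Y\le S+2D+1\le4D$.

Thus the conditional expectation of $Z_{p+1}-Z_p$ is at least $\delta$ on $E_p$. Outside $E_p$ the difference is zero. Since $E_N\subseteq E_p$ for all $p\le N$,
$$6D\ \ge\ \mathbb E[Z_N]\ \ge\ \delta\sum_{p=0}^{N-1}\Pr[E_p]\ \ge\ \delta N\Pr[E_N].$$
So $\Pr[E_N]\le\eta$, and this remains true after averaging over the bits of Alg. Hence some outcome of the adversary's coins gives a fixed instance on which $E_N$ has probability at most $\eta$. Whenever $E_N$ fails, some job has response time greater than $D$. ∎

With $\eta=1/2$, the expected ratio is at least $(D+1)/4$. This is unbounded for $\varepsilon=0$, and it is $\Omega(1/\varepsilon)$ for small $\varepsilon>0$ when $D$ is chosen as in the proof of Theorem 2.

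## 5 Discussion and Open Problems

A switch with two inputs and three outputs already rules out a bounded competitive ratio for maximum response time without augmentation. The same switch shows that, for splittable jobs and small $\varepsilon$, the ratio of Proportional Allocation is optimal up to a constant factor.

Two questions remain. The first is the leading constant for deterministic algorithms with splittable jobs, which lies between $1/16$ and $1$. The second is the tradeoff for unsplittable jobs. Our lower bounds apply to nonsplitting algorithms, but they are informative only for augmentation close to 1, whereas the nonsplitting algorithms of [3, 4] use augmentation at least 2.
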